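\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,times}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ev}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Lasso}{Lasso}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Inverse Regression Tests in High-Dimensional Instrumental Variables
Regression: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic variants are often used as instruments to separate the effect of gene
expression on a phenotype from unmeasured confounding. For the resulting sparse
instrumental variable (IV) model, Lu and Li built a test statistic from inverse
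regressions. Their main theorem states that it is asymptotically standard normal
under the null. This paper shows that the theorem is false as stated, so it
cannot be proved at full strength. In a Gaussian model that meets all of its
assumptions, the statistic diverges under the null and the false discovery rate
tends to one. The cause is exposed by an identity that writes the statistic as a
debiased Lasso with the wrong residual. Once the residual is replaced,
asymptotic normality has a short proof from a single Lasso inequality. A
cross-fitted version covers the whole range of sparsities and dimensions allowed
by the original scaling condition. Both corrected statistics control the false
discovery rate and the number of falsely discovered variables.
\end{abstract}

\section{Introduction}
When a phenotype is regressed on gene expressions, unmeasured factors that act
on both can create spurious associations. Genotypes measured on the same
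individuals offer a remedy, since they can serve as instrumental variables.
Genes and variants usually both outnumber the individuals.
\citet{lin} therefore studied a two-stage Lasso, which predicts each expression
from the genotypes and then regresses the phenotype on the predictions.

For linear models with exogenous covariates, \citet{zz}, \citet{vdg} and
\citet{jm} obtained tests by debiasing the Lasso. \citet{liu} instead corrected
the covariance between the residuals of two regressions, and \citet{liuluo}
adapted this to regression coefficients. For IV models, \citet{glt} proved
asymptotic normality of a one-step update of the two-stage Lasso, while
\citet{bchn} and \citet{ney} used orthogonal moment equations. \citet{luli}
applied Liu's statistic to the predicted expressions. Their Theorem~1 asserts a
standard normal null limit. Their Theorems~2 and~3 assert control of the false
discovery rate (FDR) and of the expected number of falsely discovered variables
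(FDV).\footnote{All references are to the arXiv version of October 2019. The
article later appeared in \emph{Statistica Sinica} 32 (2022), 613--633. We have
not seen the journal text or the supplement containing the proofs.}

This paper set out to simplify the proof of that Theorem~1. This cannot be done,
because all three theorems are false as stated (Theorem~\ref{thm:counter}). The
statistic removes the shrinkage bias of the second stage but keeps that of the
first. We know of no earlier report of this failure. In place of the original
theorem we prove an expansion of the statistic, which gives a condition under
which its claimed limit is correct. We then prove normality, FDR control and FDV
control for a corrected statistic.

The correction itself is not new. It is the one-step update of \citet{glt}, with
the precision matrix read off from the inverse regressions, and \citet{bchn}
use a sparsity condition of essentially the same order. The simplification lies
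in the proof. \citet{glt} analyze the second-stage Lasso and the precision
matrix estimator separately, each with estimated regressors. Here both are
nodewise regressions on one matrix, and the first stage affects them only
through one entrywise bound on its Gram matrix. No lemma of \citet{luli} or
\citet{lin} is used, and no central limit or moderate deviation theorem is
needed.

Section~\ref{sec:method} defines the model and the statistics, and
Section~\ref{sec:theory} states the positive results. The counterexample is in
Section~\ref{sec:counter} and a discussion in Section~\ref{sec:disc}.
Section~\ref{sec:proofs} contains all proofs.

\section{IV Models and Corrected Methodology}\label{sec:method}
We begin with notation. For $u,v\in\mathbb R^n$ put $\ip uv=u^\top v/n$ and
$\|u\|_n^2=\ip uu$. For a matrix $A$, $A_j$ is column $j$, $A_{-j}$ consists of
the other columns, $\|A\|_\infty$ is the largest absolute entry, and
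$\|A\|_1=\max_j\|A_j\|_1$. The coordinate vectors are $e_j$. Constants in
$\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on any index, and
inequalities are asserted for large $n$. Weak convergence is written
$\rightsquigarrow$. Finally,
\[
L=\log(pq),\qquad \epsilon=\sqrt{L/n},\qquad G(t)=P\{|N(0,1)|\ge t\},\qquad
t_p=\sqrt{2\log p}.
\]

\subsection{Sparse Instrumental Variable Model}
The response $Y\in\mathbb R^n$, covariates $X\in\mathbb R^{n\times p}$ and
instruments $Z\in\mathbb R^{n\times q}$ satisfy
\[
Y=X\beta+\eta,\qquad X=Z\Gamma+E.
\]
The rows of $(E,\eta)$ are independent $N(0,\Sigma^e)$ vectors, independent of
$Z$. With $D=Z\Gamma$ and $\xi=\eta+E\beta$ we have $Y=D\beta+\xi$. Let
$\sigma_\eta^2$ and $\sigma_\xi^2$ be the variances of the entries of $\eta$ and
$\xi$. Let $\Sigma^D$ be the covariance matrix of a row of $D$ and $\Omega$ its
inverse, whose existence forces $q\ge p$. The inverse regression is the
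population regression of $D_i$ on $(Y,D_{-i})$. It has coefficient vector
$\theta_i$, whose first entry $\theta_{i1}$ multiplies $Y$, and residual
variance $\sigma_{\zeta_i}^2$.

Write $\Lasso(y,A,\lambda)$ for a minimizer of
$\frac12\|y-Ab\|_n^2+\lambda\|b\|_1$. The estimators of \citet{luli} are
\begin{gather*}
\wh\Gamma_j=\Lasso(X_j,Z,\lambda_{2j}),\qquad \wh D=Z\wh\Gamma,\\
\wh\beta=\Lasso(Y,\wh D,\lambda_1),\qquad
\wh\theta_i=\Lasso\big(\wh D_i,(Y,\wh D_{-i}),\mu_i\big).
\end{gather*}

\subsection{Testing a Single Hypothesis}
Consider $\cH_{0i}:\beta_i=0$. Number the columns of $M=(Y,\wh D)$ from $0$ to
$p$. Let $\wh v_0=(1,-\wh\beta^\top)^\top$, and let $\wh v_i$ have $1$ in
position $i$ and $-\wh\theta_i$ in the other positions. Let $\wh\xi$ and
$\wh\zeta_i$ be the residuals $M\wh v_0$ and $M\wh v_i$ minus their sample
means, and put $\wh\sigma_\xi=\|\wh\xi\|_n$ and
$\wh\sigma_{\zeta_i}=\|\wh\zeta_i\|_n$. The statistic of \citet{luli} is
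\[
\wh T_i=\frac{T_i}{1-(T_i^2/n)\mathbf 1(T_i^2<n)},\qquad
T_i=\sqrt n\,\frac{\ip{\wh\xi}{\wh\zeta_i}+\wh\sigma_\xi^2\wh\theta_{i1}
+\wh\sigma_{\zeta_i}^2\wh\beta_i}{\wh\sigma_\xi\wh\sigma_{\zeta_i}}.
\]
The first two terms of the numerator add up to
$\ip{\wh\zeta_i+\wh\theta_{i1}\wh\xi}{\wh\xi}$, and $Y$ cancels from
$\wh\zeta_i+\wh\theta_{i1}\wh\xi$. We may thus define a $p\times p$ matrix
$\wh\Omega$ and an $n\times p$ matrix $\wh H$ by
\begin{equation}\label{eq:omegahat}
\wh v_i+\wh\theta_{i1}\wh v_0=\wh\sigma_{\zeta_i}^2\,(0,\wh\Omega_i^\top)^\top,
\qquad \wh H=\wh D\wh\Omega.
\end{equation}
Since $\wh\xi$ is centered, we obtain the exact identity
\begin{equation}\label{eq:identity}
T_i=\sqrt n\,\frac{\wh\sigma_{\zeta_i}}{\wh\sigma_\xi}
\big(\wh\beta_i+\ip{\wh H_i}{\wh\xi}\big).
\end{equation}
So $T_i$ is a debiased Lasso built on the residual $Y-\wh D\wh\beta$, whereas the
IV moment condition calls for $Y-X\wh\beta$. For an $n\times p$ matrix $W$ and a
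pilot estimate $b$, put
\[
S_i(W,b)=\sqrt n\,\frac{b_i+\ip{W_i}{Y-Xb}}{\|W_i\|_n\,\|Y-Xb\|_n}.
\]
The corrected statistic is $S_i=S_i(\wh H,\wh\beta)$. It needs no further
optimization. A statistic is set to zero whenever it is undefined.

\subsection{Rejection Regions for FDR and FDV Control}
We keep the thresholds of \citet{luli}. Let $\cH_0=\{i:\beta_i=0\}$ and
$p_0=|\cH_0|\ge1$. Given $p$ statistics, let $R(t)$ count those of absolute
value at least $t$, and let $V(t)$ count those among them with index in $\cH_0$.
For a fixed $\alpha\in(0,1)$, put
\begin{equation}\label{eq:threshold}
\wh t=\inf\big\{0\le t\le t_p:\ pG(t)\le\alpha\,(R(t)\vee1)\big\},\qquad
\mathrm{FDR}=\mathbb E\,\frac{V(\wh t)}{R(\wh t)\vee1},
\end{equation}
with $\wh t=t_p$ if the set is empty. For a fixed $k>0$, put
$\mathrm{FDV}=\mathbb E\,V(G^{-1}(k/p))$.

\subsection{Tuning and Cross-Fitting}
For a constant $\widetilde C>2\sqrt2$, a sufficiently large constant $K$ and a
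sequence $\tau=\tau_n$, we take
\begin{equation}\label{eq:tuning}
\lambda_{2j}=\widetilde C\,(\Sigma^e_{jj})^{1/2}\epsilon,\qquad
K\epsilon\le\lambda_1,\mu_1,\dots,\mu_p\le\tau.
\end{equation}
\citet{luli} use the same $\lambda_{2j}$, allowing $\widetilde C=2\sqrt2$, and
take $\lambda_1,\mu_i\asymp\sqrt{s_2}\,\epsilon$, where
$s_2=\max_j\|\Gamma_j\|_0$. Our bounds are best when $\tau\asymp\epsilon$.

A second corrected statistic handles the case $\log q\gg\log p$. Split the sample
into two halves and compute $\wh\Gamma\wh\Omega$ on each, applying
\eqref{eq:tuning} with the size of that half. Form $H^*$ by multiplying each row
of $Z$ by the matrix computed from the other half. Let $\beta^*$ minimize
$\|b\|_1$ subject to
\begin{equation}\label{eq:dantzig}
\|H^{*\top}(Y-Xb)/n\|_\infty\le\nu,\qquad \nu=K\sqrt{(\log p)/n},
\end{equation}
and put $S_i^*=S_i(H^*,\beta^*)$. This program is an IV form of the Dantzig
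selector \citep{ct,gt}. Splitting the sample to relax a growth condition is an
idea we take from \citet{bcch}.

\section{Theoretical Results}\label{sec:theory}
Let $s_1=\|\beta\|_0$, $r=\max_i\|\theta_i\|_0$ and $s=\max(s_1,s_2,r)$. A
positive semidefinite matrix $A$ satisfies the restricted eigenvalue condition
$\mathrm{RE}(u)$ if, for a constant $\kappa>0$,
\[
d^\top Ad\ge\kappa^2\|d_J\|_2^2\quad\text{whenever }|J|\le u\text{ and }
\|d_{J^c}\|_1\le3\|d_J\|_1.
\]
A data matrix $A$ satisfies it if $A^\top A/n$ does so with probability tending
to one. The assumptions of \citet{luli}, with their labels, are as follows.
\begin{enumerate}
\item[(A1)] $Z$ satisfies $\mathrm{RE}(s_2)$ and $D$ satisfies
$\mathrm{RE}(s_1)$.
\item[(A2)] $\|\beta\|_1$, $\|\Gamma\|_1$ and $\max_i\|\theta_i\|_1$ are bounded.
\item[(A3)] $\max_{j\le p}\Sigma^e_{jj}$ is bounded.
\item[(B1)] The matrices $(Y,D_{-i})$ satisfy $\mathrm{RE}(r)$, uniformly in $i$.
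\item[(C1)] $\max_j\Omega_{jj}$, $\max_j\Sigma^D_{jj}$ and the variance of the
response are bounded.
\item[(C2)] $\max(r\sqrt{s_2},s_1,s_2)\,\epsilon\sqrt{\log p}\to0$.
\item[(C3)] With $\rho_{ij}=\Omega_{ij}/(\Omega_{ii}\Omega_{jj})^{1/2}$, there
are $\gamma,\delta>0$ such that
\[
\sum_{i\ne j:\ |\rho_{ij}|\ge(\log p)^{-2-\gamma}}
p^{2|\rho_{ij}|/(1+|\rho_{ij}|)+\delta}=O\big(p^2/(\log p)^2\big).
\]
\end{enumerate}
For multiple testing they require the left side of (C2) to be
$o((\log p)^{-1/2})$, which we call (C2$'$). They appeal to normal theory for
the design without listing a distributional assumption. We make the setting
explicit.
\begin{enumerate}
\item[(A0)] The rows of $Z$ are i.i.d., with uniformly sub-Gaussian coordinates
of mean zero and variance one. Moreover $p\to\infty$, every $\Sigma^e_{jj}$ is
positive, and $\sigma_\eta$ and $\sigma_\xi$ are bounded away from zero.
\end{enumerate}

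Throughout this section we assume (A0)--(A3), (C1) and \eqref{eq:tuning}.
Neither (B1) nor the part of (A1) about $D$ is used. Errors are measured by
\[
\Delta=\sqrt n\,s\tau^2,\qquad \Delta^*=s\tau\sqrt{\log p}\lesssim\Delta.
\]
If $\tau\asymp\epsilon$, then (C2) implies $\Delta^*\to0$ and (C2$'$) implies
$\Delta^*\sqrt{\log p}\to0$. If also $\log q=O(\log p)$, then
$\Delta\asymp\Delta^*$.

\subsection{Asymptotic distribution for a single null hypothesis}
The first lemma collects the estimation bounds.

\begin{lemma}[Estimation error bounds]\label{lem:est}
If $s\tau\to0$, then on an event $\ev$ of probability tending to one,
\begin{gather*}
\|\wh\Gamma-\Gamma\|_1+\|\wh\beta-\beta\|_1+\|\wh\Omega-\Omega\|_1
+|\wh\sigma_\xi-\sigma_\xi|+\max_i|\wh\sigma_{\zeta_i}-\sigma_{\zeta_i}|
\lesssim s\tau,\\
\|X^\top\wh H/n-I\|_\infty\lesssim\tau.
\end{gather*}
\end{lemma}

Let $H=D\Omega$, and define
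\[
U_i=\frac{\sqrt n\,\ip{H_i}{\eta}}{\sigma_\eta\|H_i\|_n},\qquad
\psi_i=\frac{\sqrt n\,\beta_i}{\sigma_\eta\Omega_{ii}^{1/2}},\qquad
B_i=\frac{\sqrt n\,\ip{H_i}{(X-\wh D)\beta}}{\sigma_\xi\Omega_{ii}^{1/2}}.
\]
(If $H_i=0$, use any fixed nonzero vector in $U_i$.) As $H$ is a function of
$Z$, the $U_i$ are jointly normal given $Z$, and each is exactly $N(0,1)$.

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
If $s\tau\to0$, then with probability $1-o(1)$, for all $i$,
\[
|S_i-\psi_i-U_i|\lesssim\Delta+s\tau|\psi_i|,\qquad
|S_i^*-\psi_i-U_i|\lesssim\Delta^*+s\tau|\psi_i|.
\]
If $\widetilde C\ge4$, the probability is $1-o(1/p)$.
\end{lemma}

These lemmas give the replacement for Theorem~1 of \citet{luli}.

\begin{theorem}[Asymptotic null distributions]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta\to0$, then $S_i\rightsquigarrow N(0,1)$ under $\cH_{0i}$.
\item[(b)] If $\Delta^*\to0$, and in particular under (C2) with
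$\tau\asymp\epsilon$, then $S_i^*\rightsquigarrow N(0,1)$ under $\cH_{0i}$.
\item[(c)] If $\Delta\to0$, then on $\ev$, for all $i\in\cH_0$,
\begin{equation}\label{eq:expansion}
\wh T_i=\frac{\sigma_\eta}{\sigma_\xi}\,U_i+B_i+O(\Delta).
\end{equation}
If also $\|\beta\|_1\sqrt L\to0$, then $\wh T_i\rightsquigarrow N(0,1)$ under
$\cH_{0i}$.
\end{enumerate}
\end{theorem}

Expansion \eqref{eq:expansion} shows two defects of $\wh T_i$. The factor
$\sigma_\eta/\sigma_\xi$ is the familiar error of taking standard errors from a
regression on fitted values \citep{pagan}. The term $B_i$ is the first-stage
shrinkage bias, and it can be of order $\sqrt L$.

\subsection{Results on FDR and FDV}
In the next two theorems the procedure is run either with the $S_i$, assuming
$\Delta\sqrt{\log p}\to0$, or with the $S_i^*$, assuming
$\Delta^*\sqrt{\log p}\to0$.

\begin{theorem}[FDR control]\label{thm:fdr}
Suppose that (C3) holds, that $p\le n^c$ for some $c>0$, and that for some
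$\widetilde c>2$,
\begin{equation}\label{eq:signals}
N=\big|\{i:|\psi_i|\ge\sqrt{\widetilde c\log p}\}\big|\to\infty.
\end{equation}
Then $\mathrm{FDR}-\alpha p_0/p\to0$.
\end{theorem}

The ratio $\mathrm{FDR}/(\alpha p_0/p)$ therefore tends to one if $p_0/p$ is
bounded away from zero. This is automatic when $p\ge\sqrt n$, because
$s_1=o(\sqrt n)$. Condition \eqref{eq:signals} is the two-sided form of the
signal condition of \citet{luli}, with $\sigma_\eta$ in place of $\sigma_\xi$.

\begin{theorem}[FDV control]\label{thm:fdv}
If $\widetilde C\ge4$, then $\mathrm{FDV}/(kp_0/p)\to1$.
\end{theorem}

\section{A Counterexample}\label{sec:counter}
Let $p=q=n^2$ and $m=\lceil\log n\rceil$. Let $J_0=\{2,\dots,m+1\}$, and let
$J_1$ consist of the next $\lfloor\sqrt m\rfloor$ indices. The entries of $Z$
are independent $N(0,1)$ variables, and
\begin{equation}\label{eq:example}
\begin{gathered}
X_1=Z_1+\frac1m\sum_{l\in J_0}Z_l+E_1,\qquad X_j=Z_j+E_j\quad(j\ge2),\\
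Y=X_1+\frac1m\sum_{j\in J_1}X_j+\eta.
\end{gathered}
\end{equation}
All errors have variance one. They are uncorrelated, except that corresponding
entries of $E_1$ and $\eta$ have covariance $-1/2$. Every index in $J_0$ is null.

\begin{theorem}[Failure of the original statistic]\label{thm:counter}
Model \eqref{eq:example} satisfies (A0) and all assumptions of Theorems~1--3 of
\citet{luli}. Take their tuning parameters, with any $\widetilde C\ge2\sqrt2$
and any positive constants in $\lambda_1,\mu_i\asymp\sqrt{s_2}\,\epsilon$. Then
\[
\max_{i\in J_0}\Big|\frac{\wh T_i}{\sqrt{2\log p}}-\widetilde C\Big|\to0
\quad\text{in probability}.
\]
Hence the test of $\cH_{02}$ based on $\wh T_2$ has type I error tending to one,
and the procedures based on the $\wh T_i$ have $\mathrm{FDR}\to1$ and
$\mathrm{FDV}\to\infty$.
\end{theorem}

Informally, the first stage shrinks the effect of each variant $l\in J_0$ on the
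causal gene~1 by $\widetilde C\epsilon$. The second stage then credits the
missing part to gene $l$, which shares that variant.

\section{Discussion}\label{sec:disc}
We have shown that the inverse regression test is invalid in general, and that
its three Lasso fits give a valid test once the residual $Y-X\wh\beta$ is used.
The condition $\|\beta\|_1\sqrt L\to0$ in Theorem~\ref{thm:main}(c) cannot be
relaxed to boundedness. Indeed, if $\beta$ in \eqref{eq:example} is multiplied
by $b/\sqrt L$ for a fixed $b>0$, the computation in Section~\ref{sec:pfcounter}
gives $\wh T_2\rightsquigarrow N(\widetilde Cb,1)$.

Our results are asymptotic and concern the theoretical tuning parameters. They
do not measure the bias in the simulations or the yeast analysis of
\citet{luli}, where tuning is driven by the data. It would be useful to repeat
that analysis with $S_i$.

\section{Supplemental Materials: Proofs}\label{sec:proofs}
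Three classical facts are used.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[Sections 2.7--2.8]{ver}. An average of
$n$ i.i.d.\ products of two sub-Gaussian variables deviates from its mean by
more than $t\in(0,1]$ with probability at most $2e^{-cnt^2}$. Here $c>0$ depends
only on a bound for the sub-Gaussian norms.
\item \emph{Normal tail bounds.} For $t>0$,
\begin{equation}\label{eq:tail}
G(t)\le\min(1,t^{-1})\,e^{-t^2/2},\qquad
-G'(t)=\sqrt{2/\pi}\,e^{-t^2/2}\le(1+t)G(t).
\end{equation}
\item \emph{The identity of \citet{pla}.} For standard bivariate normal $(U,U')$
with correlation $\rho$, the derivative of $P(U\ge t,U'\ge t)$ in $\rho$ is
$f_\rho(t)=e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:est}}\label{sec:pfest}
\emph{Step 1: the Lasso inequality.} This argument is standard \citep{brt,vb}.
Let $\wh b=\Lasso(y,A,\lambda)$. The Karush--Kuhn--Tucker (KKT) conditions say
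that $A^\top(y-A\wh b)/n=\lambda z$, where $\|z\|_\infty\le1$ and
$z_l=\operatorname{sign}\wh b_l$ if $\wh b_l\ne0$. Suppose $b$ has support $J$
with $|J|\le u\le s$, and $w=A^\top(y-Ab)/n$ satisfies
$\|w\|_\infty\le\lambda/2$. For $d=\wh b-b$,
\[
0\le\|Ad\|_n^2=d^\top(w-\lambda z)\le
\tfrac\lambda2\big(3\|d_J\|_1-\|d_{J^c}\|_1\big).
\]
If $A^\top A/n$ satisfies $\mathrm{RE}(u)$, this gives
$\kappa^2\|d_J\|_1^2/s\le\frac32\lambda\|d_J\|_1$, and so
\begin{equation}\label{eq:lasso}
\|\wh b-b\|_1\le4\|d_J\|_1\le6s\lambda/\kappa^2.
\end{equation}
Also, $\mathrm{RE}(u)$ transfers between matrices at entrywise distance
$O(\epsilon)$. Their quadratic forms differ on the cone by
$O(\epsilon\|d\|_1^2)=O(s\epsilon)\|d_J\|_2^2$, and $s\epsilon\to0$.

\medskip\noindent
\emph{Step 2: population quantities.} Let $\Sigma$ be the covariance matrix of a
row of $(Y,D)$. Define $v_j$ from $\beta,\theta_i$ as $\wh v_j$ was defined from
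$\wh\beta,\wh\theta_i$. Write $\sigma_0=\sigma_\xi$ and
$\sigma_i=\sigma_{\zeta_i}$, and likewise with hats. The normal equations and
block inversion give
\begin{equation}\label{eq:pop}
\Sigma v_j=\sigma_j^2e_j,\qquad
\Sigma^{-1}=\diag(0,\Omega)+v_0v_0^\top/\sigma_\xi^2.
\end{equation}
Comparing the two resulting expressions for column $i$ of $\Sigma^{-1}$ yields
\begin{equation}\label{eq:omega}
\sigma_i^{-2}=\Omega_{ii}+\beta_i^2/\sigma_\xi^2,\qquad
v_i+\theta_{i1}v_0=\sigma_i^2\,(0,\Omega_i^\top)^\top.
\end{equation}
Now $\sigma_j^2\le\Sigma_{jj}$, $\Omega_{ii}\ge1/\Sigma^D_{ii}$ and
$|\sigma_\eta-\sigma_\xi|\lesssim\|\beta\|_1$. The assumptions therefore give
$\sigma_j\asymp\Omega_{ii}\asymp\sigma_\eta\asymp1$. By (A2),
$\|\Omega\|_1\lesssim1$ and $\|\Sigma^{-1}\|_1\lesssim1$. The last bound keeps
the eigenvalues of $\Sigma$ away from zero.

\medskip\noindent
\emph{Step 3: the event $\ev$.} Let $\ev$ be the event that
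\begin{enumerate}
\item[(i)] all sample means and inner products of columns of $(Z,E,\eta)$ are
within $C_1\epsilon$ of their expectations, and
\item[(ii)] $\|Z^\top E_j/n\|_\infty\le\lambda_{2j}/2$ for all $j$.
\end{enumerate}
Take $C_1$ large. Apply Bernstein's inequality to (i), and \eqref{eq:tail}
conditionally on $Z$ to (ii). Then
\begin{equation}\label{eq:prob}
P(\ev^c)\le p^{-2}+pq\,G\Big(\frac{\widetilde C\sqrt L}{2\sqrt{1+C_1\epsilon}}\Big)
\le p^{-2}+(pq)^{1-\widetilde C^2/8+o(1)}.
\end{equation}
This is $o(1)$. As $q\ge p$, it is $o(1/p)$ when $\widetilde C\ge4$.

From now on we work on $\ev$. Call a vector \emph{tame} if it is a linear
combination of the columns of $(Z,E,\eta)$ whose coefficients, possibly random,
have $\ell_1$ norm $O(1)$. A tame vector $x$ has $\|x\|_n=O(1)$ and sample mean
$O(\epsilon)$. Centering thus changes inner products of tame vectors by
$O(\epsilon^2)$.

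\medskip\noindent
\emph{Step 4: the first stage.} The event in (A1) meets $\ev$ for large $n$. By
Step~1, $\mathrm{RE}(s_2)$ transfers to $\mathbb E(Z^\top Z/n)$, and from there
to $Z^\top Z/n$ everywhere on $\ev$. By \eqref{eq:lasso} and the KKT conditions,
\begin{equation}\label{eq:first}
\|\wh\Gamma-\Gamma\|_1\lesssim s\epsilon,\qquad \|Q\|_\infty\lesssim\epsilon,
\quad\text{where }Q=Z^\top(X-\wh D)/n.
\end{equation}
We have $\wh D-D=E-(X-\wh D)=Z(\wh\Gamma-\Gamma)$. The first form shows that the
columns of $\wh D-D$ have inner products $O(\epsilon)$ with those of $Z$. The
second shows the same for $E$ and $\eta$. So they have inner products
$O(\epsilon)$ with all tame vectors, including the columns of $M$ and $(Y,D)$.
Together with (i), this gives
\begin{equation}\label{eq:gram}
\|M^\top M/n-\Sigma\|_\infty\lesssim\epsilon.
\end{equation}

\medskip\noindent
\emph{Step 5: all other regressions at once.} The estimators
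$\wh\beta,\wh\theta_1,\dots,\wh\theta_p$ are the Lasso regressions of $M_j$ on
$M_{-j}$ for $j=0,\dots,p$. By \eqref{eq:gram} and Steps~1 and~2, their Gram
matrices satisfy $\mathrm{RE}(s)$. By \eqref{eq:pop} and \eqref{eq:gram},
$\|M_{-j}^\top Mv_j/n\|_\infty\le C_2\epsilon$, where $C_2$ does not depend on
$K$. So if $K\ge2C_2$, then \eqref{eq:lasso} gives
$\|\wh v_j-v_j\|_1\lesssim s\tau$. Hence
\[
\wh\sigma_j^2=\|M\wh v_j\|_n^2+O(\epsilon^2)=\sigma_j^2+O(s\tau).
\]
Comparing \eqref{eq:omegahat} with \eqref{eq:omega} gives
$\|\wh\Omega-\Omega\|_1\lesssim s\tau$. This proves the first bound.

For the second we use the KKT conditions, as in \citet{vdg}. The entries of
$M^\top M\wh v_j/n$ other than the $j$th are at most $\tau$ in absolute value.
Multiplying this vector by $\wh v_j^\top$ shows that its $j$th entry is
$\wh\sigma_j^2+O(\tau)$. Since
$\wh\sigma_i^2\wh H_i=M(\wh v_i+\wh\theta_{i1}\wh v_0)$, entries $1,\dots,p$ give
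$\|\wh D^\top\wh H/n-I\|_\infty\lesssim\tau$. Finally,
$(X-\wh D)^\top\wh H/n=Q^\top\wh\Gamma\wh\Omega$ has entries $O(\epsilon)$. \qed

\subsection{Proofs of Lemma~\ref{lem:gauss} and Theorem~\ref{thm:main}}
Put $\Pi=\Gamma\Omega$ and $\wh\Pi=\wh\Gamma\wh\Omega$, so that $H=Z\Pi$ and
$\wh H=Z\wh\Pi$. We have $\|\Pi\|_1\lesssim1$, and
$\|\wh\Pi-\Pi\|_1\lesssim s\tau$ on $\ev$. For any $W$ and $b$,
\begin{equation}\label{eq:onestep}
b_i+\ip{W_i}{Y-Xb}=\beta_i+\ip{H_i}{\eta}+\ip{W_i-H_i}{\eta}
-(X^\top W_i/n-e_i)^\top(b-\beta).
\end{equation}
Outside an event of probability at most $p^{-2}$, we also have
$\max_i|U_i|\le\sqrt{6\log p}$.

\medskip\noindent
\emph{The statistic $S_i$.} Take $(W,b)=(\wh H,\wh\beta)$. On $\ev$, H\"older's
inequality and Lemma~\ref{lem:est} bound the last two terms of
\eqref{eq:onestep} by $O(s\tau\cdot\epsilon)$ and $O(\tau\cdot s\tau)$. Both are
$O(\Delta/\sqrt n)$. Moreover $\|W_i-H_i\|_n+\|X(b-\beta)\|_n\lesssim s\tau$, so
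\begin{equation}\label{eq:denom}
\|W_i\|_n\|Y-Xb\|_n=(1+O(s\tau))\,\sigma_\eta\|H_i\|_n
=(1+O(s\tau))\,\sigma_\eta\Omega_{ii}^{1/2}.
\end{equation}
Divide \eqref{eq:onestep} by \eqref{eq:denom} and use
$s\tau|U_i|\lesssim\Delta^*\lesssim\Delta$. This proves the bound for $S_i$, and
Theorem~\ref{thm:main}(a) follows.

\medskip\noindent
\emph{The statistic $S_i^*$.} Suppose that $\ev$ holds for each half. The two
half-sample versions of $X^\top Z/n$ then differ entrywise by $O(\epsilon)$. So
the second bound of Lemma~\ref{lem:est} remains valid when $\wh\Pi$ from one
half is applied to the other, and $\|X^\top H^*/n-I\|_\infty\lesssim\tau$. We
also have $\|H_i^*-H_i\|_n\lesssim s\tau$.

Given $Z$ and one half of the data, the contribution of the other half to
$\ip{H_i^*-H_i}{\eta}$ is centered normal. On our event its conditional standard
deviation is $O(s\tau/\sqrt n)$. With probability at least $1-2p^{-2}$, none of
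these $2p$ contributions exceeds $\sqrt{6\log p}$ standard deviations in
absolute value. Then
\[
\max_i|\ip{H_i^*-H_i}{\eta}|\lesssim\Delta^*/\sqrt n=o(\nu).
\]
With the bound on $\max_i|U_i|$, this makes $\beta$ feasible in
\eqref{eq:dantzig} for large $K$. Thus $\|\beta^*\|_1\le\|\beta\|_1$. For
$d=\beta^*-\beta$ and $J$ the support of $\beta$, it follows that
\[
\|d\|_1\le2\|d_J\|_1\le2s\|d\|_\infty\le2s\big(2\nu+O(\tau)\|d\|_1\big).
\]
As $s\tau\to0$, we get $\|d\|_1\lesssim s\nu\lesssim s\tau$. So for
$(W,b)=(H^*,\beta^*)$ the last two terms of \eqref{eq:onestep} are
$O(\Delta^*/\sqrt n)$, and \eqref{eq:denom} holds again. This proves the bound
for $S_i^*$ and Theorem~\ref{thm:main}(b). The probabilities in
Lemma~\ref{lem:gauss} follow from \eqref{eq:prob}.

\medskip\noindent
\emph{The statistic $\wh T_i$.} Work on $\ev$ and let $\beta_i=0$. Since
$Y-\wh D\wh\beta=(Y-X\wh\beta)+(X-\wh D)\wh\beta$,
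\begin{align*}
\wh\beta_i+\ip{\wh H_i}{\wh\xi}
&=\wh\beta_i+\ip{\wh H_i}{Y-X\wh\beta}+\wh\Pi_i^\top Q\wh\beta+O(\epsilon^2)\\
&=\ip{H_i}{\eta}+\Pi_i^\top Q\beta+O(s\tau^2),
\end{align*}
by \eqref{eq:onestep} and \eqref{eq:first}. Both leading terms are
$O(\epsilon)$, and the second equals $\ip{H_i}{(X-\wh D)\beta}$. By
\eqref{eq:omega} and Lemma~\ref{lem:est},
$\wh\sigma_{\zeta_i}/\wh\sigma_\xi=(1+O(s\tau))/(\sigma_\xi\Omega_{ii}^{1/2})$.
So \eqref{eq:identity} gives \eqref{eq:expansion} with $T_i$ in place of
$\wh T_i$. In particular $|T_i|\lesssim\sqrt L$, whence
$|\wh T_i-T_i|\lesssim L^{3/2}/n\lesssim\Delta$. The last claim of (c) follows
from $|B_i|\lesssim\sqrt L\,\|\beta\|_1$ and
$|\sigma_\xi-\sigma_\eta|\lesssim\|\beta\|_1$. \qed

\subsection{Proofs of Theorems~\ref{thm:fdr} and~\ref{thm:fdv}}
Let $V_0(t)=|\{i\in\cH_0:|U_i|\ge t\}|$. By Lemma~\ref{lem:gauss} there is a
sequence $\omega_n=o(1/t_p)$ such that, with the probability stated there,
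\begin{equation}\label{eq:sandwich}
V_0(t+\omega_n)\le V(t)\le V_0(t-\omega_n)\quad\text{for all }t.
\end{equation}
By \eqref{eq:tail}, $pG(t_p)\to0$, and $G(t\pm\omega_n)/G(t)\to1$ uniformly on
$[0,t_p]$.

\medskip\noindent
\emph{FDV.} The threshold $G^{-1}(k/p)$ lies in $[0,t_p]$ for large $n$. Taking
expectations in \eqref{eq:sandwich} gives
$\mathrm{FDV}=p_0\{(1+o(1))k/p+o(1/p)\}$. This is Theorem~\ref{thm:fdv}.

\medskip\noindent
\emph{FDR.} We follow the second moment method of \citet{liu}, which \citet{jj}
applied to the debiased Lasso. Let $(U,U')$ be standard bivariate normal with
correlation $\rho$, and let $0\le t\le t_p$. By Plackett's identity, the
covariance of $\mathbf 1(|U|\ge t)$ and $\mathbf 1(|U'|\ge t)$ is
\[
2\int_0^{|\rho|}\{f_x(t)-f_{-x}(t)\}\,dx\le|\rho|\,e^{-t^2/(1+|\rho|)}
\lesssim G(t)^2\,|\rho|\,p^{2|\rho|/(1+|\rho|)}\log p,
\]
where the last step uses \eqref{eq:tail}. Given $Z$, the correlation of $U_i$
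and $U_j$ is $\ip{H_i}{H_j}/(\|H_i\|_n\|H_j\|_n)$. The entries of $H$ are
uniformly sub-Gaussian, because $\|\Pi\|_1\lesssim1$. By Bernstein's inequality
and $p\le n^c$, with probability tending to one all these correlations are
within $(\log p)^{-2-\gamma}$ of $\rho_{ij}$. Fix such a $Z$. A change of this
size alters $p^{2|\rho|/(1+|\rho|)}$ by a bounded factor. Summing over the
diagonal, the pairs in (C3) and the remaining pairs, we get
\[
\frac{\var\{V_0(t)\mid Z\}}{\{pG(t)\}^2}\lesssim
\frac1{pG(t)}+p^{-\delta}+(\log p)^{-1-\gamma}.
\]

Put $g=\alpha N/4$ and fix $h\in(0,1)$. Consider the points $t\ge0$ at which
$G(t)$ is an integer power of $1+h$ and $pG(t)\ge g/2$. There are $O(\log p)$ of
them, all in $[0,t_p]$, and the terms $1/(pG(t))$ form a geometric series with
sum $O(1/g)$. By Chebyshev's inequality, $|V_0(t)-p_0G(t)|\le hpG(t)$ at all of
them with probability tending to one. By monotonicity, the same bound with $3h$
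then holds at every $t$ with $pG(t)\ge g$. As $h$ is arbitrary,
\begin{equation}\label{eq:lln}
\sup_{t:\ pG(t)\ge g}\Big|\frac{V_0(t)}{pG(t)}-\frac{p_0}p\Big|\to0
\quad\text{in probability}.
\end{equation}

By Lemma~\ref{lem:gauss} and $\widetilde c>2$, each of the $N$ indices in
\eqref{eq:signals} is counted in $R(t_p)$ with probability $1-o(1)$, uniformly.
By Markov's inequality, $R(t_p)\ge N/2$ with probability tending to one. In that
case the inequality in \eqref{eq:threshold} holds at $t_p$ and fails near $0$.
Since $G$ is continuous and $R$ is nonincreasing, approaching $\wh t$ from each
side gives $pG(\wh t)=\alpha R(\wh t)\ge2g$. By \eqref{eq:sandwich} and
\eqref{eq:lln},
\[
\frac{V(\wh t)}{R(\wh t)}=\alpha\,\frac{V(\wh t)}{pG(\wh t)}
=\frac{\alpha p_0}p+o_P(1).
\]
Bounded convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:pfcounter}
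\emph{The assumptions hold.} Put $a=m^{-1}\sum_{l\in J_0}e_l$. Then
$\Gamma=I+ae_1^\top$, $\Gamma^{-1}=I-ae_1^\top$ and
$\Sigma^D=\Gamma^\top\Gamma$. Therefore
\[
\Omega=I-ae_1^\top-e_1a^\top+aa^\top,\qquad \Pi=I-e_1a^\top,\qquad
\sigma_\eta^2=1,\qquad \sigma_\xi^2=1+|J_1|/m^2.
\]
Conditions (A0), (A3) and (C1) are immediate, and $\|\beta\|_1$, $\|\Gamma\|_1$
and $\|\Omega\|_1$ are at most $2$. By the identities \eqref{eq:pop}, the columns
of $\Sigma^{-1}$, and hence the $\theta_i$, have bounded $\ell_1$ norm and $O(m)$
nonzero entries. So (A2) holds and $s\asymp s_2=m+1$. As $m$ and $L$ are of
order $\log n$, (C2) and (C2$'$) hold. Also $s_1s_2\max_j\lambda_{2j}\to0$,
which gives the side condition in Lemma~1 of \citet{luli}.

The covariance matrices of the rows of $Z$ and $(Y,D)$ have eigenvalues bounded
away from zero. So (A1) and (B1) follow from (i) and the transfer in Step~1 of
Section~\ref{sec:pfest}. The sum in (C3) has $O(m^2)$ terms, each at most
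$p^{1+\delta}$, so (C3) holds with $\delta=1/2$. Finally, $|J_1|\to\infty$
coefficients equal $1/m\gg\sqrt{(\log p)/n}$. This gives the signal condition,
with either $\sigma_\xi$ or $\sigma_\eta$.

Since $s_2\to\infty$, the parameters $\lambda_1,\mu_i$ satisfy
\eqref{eq:tuning} with $\tau\asymp\sqrt m\,\epsilon$, whatever their constants,
and $\Delta\asymp m^2L/\sqrt n\to0$. The strict inequality
$\widetilde C>2\sqrt2$ was used only to show $P(\ev)\to1$. Here
$L\epsilon\to0$, so for $\widetilde C=2\sqrt2$ the first bound in
\eqref{eq:prob} is still $O(L^{-1/2})$ by \eqref{eq:tail}. Thus
\eqref{eq:expansion} applies.

\medskip\noindent
\emph{The bias diverges.} Write $\lambda=\widetilde C\epsilon$ for the common
value of the $\lambda_{2j}$. On $\ev$, \eqref{eq:first} gives
$\|\wh\Gamma_1-\Gamma_1\|_1\lesssim m\epsilon=o(1/m)$. So the first $m+1$
entries of $\wh\Gamma_1$ are positive, and the KKT conditions give
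$Q_{l1}=\lambda$ exactly for $l\le m+1$. All entries of $Q$ are at most
$\lambda$ in absolute value. For $i\in J_0$ we have $\Pi_i=e_i-e_1/m$, and hence
\[
\Pi_i^\top Q\beta=\lambda(1-1/m)+O(\lambda|J_1|/m)=(1+o(1))\lambda.
\]
Since $\sigma_\xi\to1$, $\Omega_{ii}=1+m^{-2}$ and $L=2\log p$, we get
$B_i=(1+o(1))\widetilde C\,t_p$ uniformly on $J_0$. Also
$\max_{i\in J_0}|U_i|=O_P(\sqrt{\log m})=o_P(t_p)$. The stated limit now follows
from \eqref{eq:expansion}.

Both multiple testing thresholds are at most $t_p$ for large $n$, and
$\widetilde C>1$. So with probability tending to one, all $m$ null hypotheses in
$J_0$ are rejected. Therefore $\mathrm{FDV}\ge(1-o(1))\,m\to\infty$ and
$\mathrm{FDR}\ge(1-o(1))\,m/(m+s_1)\to1$. \qed

\end{document}
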